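# No Constant Redundancy Guarantees Identifiability for Better-than-Chance Partial Labelers

Claude

*Autonomous unpublished manuscript*

## Abstract

The label model of Yu, Ding, and Bach for noisy partial labelers is generically identifiable if two groups of labelers each isolate every class and one more labeler is available. We ask whether redundancy or accuracy can remove the word "generically." We give exact counterexamples built from binary attribute detectors with class-dependent accuracies. For every number of classes $k\ge2$, even $\lfloor\log_2\log_2k\rfloor+2$ isolating groups can fail to identify the model, although every detector beats chance on every class. Three groups suffice if each is tree-structured. For fixed $\varepsilon>0$ and infinitely many $k$, detectors with accuracy at least $1-\varepsilon$ on every class can also fail, even when $\Omega(\log k)$ of them distinguish each pair of classes and the class balance is known to be uniform. In this example, no learner can guarantee to beat a coin flip on a binary question whose Bayes error tends to zero, and the order $\log k$ is optimal. That example has only one isolating group. A third has the same failure with any fixed number of groups, using detectors that are highly accurate on average and better than chance on each class.

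## 1 INTRODUCTION

Programmatic weak supervision replaces hand labels with the votes of heuristics (Ratner et al., 2016). A label model must infer how reliable the heuristics are from the votes alone, so the approach depends on the vote distribution determining the model's parameters. Yu et al. (2022) extended the approach to *partial labeling functions* (PLFs), which vote for sets of classes. A typical PLF is an attribute detector. A detector for wings, for example, votes either for all winged classes or for all others.

Call a group of PLFs *isolating* if every class is the intersection of some choice of their label sets. Yu et al. prove that two disjoint isolating groups and one further PLF identify the model up to label swapping, outside a parameter set of measure zero. They observe that better-than-random PLFs resolve label swapping in practice.

The exceptional set matters because estimation can require arbitrarily many samples near it. One might hope to remove it by adding a few more isolating groups and requiring every PLF to beat chance. In several related models, three groups are enough.

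We show that this is false for PLFs. First, we construct better-than-chance detectors that form $\lfloor\log_2\log_2k\rfloor+2$ isolating groups and still do not identify the model. Hence no constant number of groups suffices. Second, we show that high accuracy on every class, together with $\Omega(\log k)$ detectors distinguishing each pair of classes, does not suffice either. The resulting ambiguity reverses nearly every prediction of which half of the label set an example belongs to. Third, we obtain this reversal with any fixed number of isolating groups, provided that high accuracy is required only on average over classes.

We also bound how far the examples can be extended. The first is tight up to a square in the regime where it is constructed, and the separation in the other two is tight up to a constant factor. The examples are worst cases, and Appendix A lists what they leave open.

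## 2 RELATED WORK

Label models descend from Dawid and Skene (1979). Three conditionally independent labelers with invertible confusion matrices identify such a model, by the theorem of Kruskal (1977). Allman et al. (2009) grouped variables to obtain generic identifiability of latent class models, and Yu et al. (2022) adapted their argument to PLFs. For $n>5$ binary variables, Bocci and Chiantini (2013) proved generic identifiability whenever $k\le2^{n-1}/n$. None of these generic results says whether the exceptional set meets the better-than-chance region.

The closest positive result about every parameter value is due to Xu (2017). In his restricted latent class models, three items per attribute suffice for any number of attributes. Besides monotonicity conditions, he assumes that all classes having an attribute share one response probability on its items. The PLF model allows a separate accuracy for each class. Our Theorem 1 shows that the number of items per attribute must then be unbounded.

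The closest lower bounds concern unrestricted mixtures of product distributions. Tahmasebi et al. (2018) show that $2k-1$ binary variables, each with distinct means on all components, suffice for identifiability, while $2k-2$ need not. Gordon et al. (2024) give near-optimal sample bounds in that setting. These lower bounds are free to place all components close together. Ours must place each class in its own orthant, within every group. We know of no earlier result showing that the number of isolating groups must grow with $k$.

An attribute table is also an error-correcting output code (Dietterich and Bakiri, 1995), a view applied to crowdsourcing by Vempaty et al. (2014). Our Theorems 2 and 3 limit what the minimum distance of this code can guarantee when the accuracies are unknown.

## 3 LIMITS OF IDENTIFIABILITY FOR PLFs

We first specialize the label model to attribute detectors (Section 3.1). We then state the examples (Sections 3.2 and 3.3) and the complementary upper bounds (Section 3.4). Logarithms are base 2 unless marked otherwise.

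### 3.1 Attribute Detectors

**Setup** Let $\mathcal Y$ be a set of $k\ge2$ classes. A *design* is a list of nonconstant attributes $s_1,\dots,s_n:\mathcal Y\to\{\pm1\}$, with repetitions allowed. Detector $i$ casts a vote $V_i\in\{\pm1\}$, which stands for the partial label $s_i^{-1}(V_i)$. It never abstains. Yu et al. use PLFs of this kind for object classification.

In their model, the label $Y$ is drawn from a class balance $\pi$. The votes are independent given $Y$, with accuracies $\alpha_{iy}=P(V_i=s_i(y)\mid Y=y)$. Writing $x_{yi}=s_i(y)(2\alpha_{iy}-1)$ for the mean vote, we have

$$
P(V=v)=\sum_{y\in\mathcal Y}\pi_y\,\mu_{x_y}(v),\qquad \mu_x(v)=\prod_{i=1}^n\frac{1+x_iv_i}{2}.
$$

A parameter value $\Theta=(\pi,\alpha)$ is *admissible* if every $\pi_y>0$ and every $\alpha_{iy}>1/2$. The second condition says that $x_y$ has the sign pattern $s(y)=(s_i(y))_i$.

**Redundancy** A group of detectors is isolating exactly when the sign patterns $s(y)$, restricted to that group, are distinct. The *separation* of a design is the minimum Hamming distance between the patterns of two classes. If the separation is positive, two admissible values cannot differ by label swapping. We call a design *strictly identifiable* if distinct admissible values give distinct vote distributions.

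**Example 1.** Let $\mathcal Y=\{\pm1\}^d$, $d\ge2$, with uniform class balance. Take two groups, each with one detector per coordinate, and one extra detector for the first coordinate. Make all detectors of the first coordinate perfect. On the other coordinates, let one group be perfect and give the other accuracy $1-\varepsilon$. The vote distribution does not reveal which group is the perfect one. This familiar two-labeler ambiguity disappears when a third group is added.

### 3.2 Many Isolating Groups

Other ambiguities survive any fixed number of groups.

**Theorem 1.** For every $k\ge2$, there is a design on $k$ classes that consists of

$$r=\lfloor\log\log k\rfloor+2$$

disjoint isolating groups and is not strictly identifiable. It has $\lceil\log k\rceil$ attributes and $r$ detectors per attribute. In the two indistinguishable parameter values, detectors of the same attribute have equal accuracies, and every accuracy is at least $\frac12+\frac{1}{13(\log k)^2}$.

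Appendix B gives the proof. For $d=2^\ell$, we construct two different probability measures on $\mathbb R^d$, each with one atom per orthant, whose moments agree up to degree $\ell+2$ in each variable separately. The coordinates are the leaves of a binary tree. Each level of the tree lowers the degree of a trigonometric polynomial by one, while keeping the atoms in distinct orthants.

**Example 2.** For $k=4$ there are two attributes and three detectors for each. The construction gives the following two parameter values, rounded here to three decimals. Their exact versions induce the same distribution on all 64 vote patterns.

| Class | Balance in $\Theta$ | Accuracies in $\Theta$ | Balance in $\Theta'$ | Accuracies in $\Theta'$ |
|---|---|---|---|---|
| $(+,+)$ | 0.228 | 0.520, 0.649 | 0.006 | 0.566, 1 |
| $(+,-)$ | 0.002 | 1, 0.649 | 0.002 | 0.649, 1 |
| $(-,-)$ | 0.006 | 1, 0.566 | 0.228 | 0.649, 0.520 |
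| $(-,+)$ | 0.764 | 0.566, 0.520 | 0.764 | 0.520, 0.566 |

### 3.3 Accurate and Well-Separated Detectors

Theorem 1 uses weak detectors and an unknown class balance. We next consider accurate detectors with a known class balance, and we require the ambiguity to affect predictions.

Let $\Theta,\Theta'$ be admissible values with uniform class balance and the same vote distribution. We call them an *$\eta$-ambiguous pair* if $\mathcal Y$ can be split into equal halves so that the task of guessing from $V$ which half contains $Y$ has two properties:

1. For every rule, possibly randomized, the error probabilities under $\Theta$ and $\Theta'$ sum to 1.
2. Under each of $\Theta$ and $\Theta'$, some rule has error at most $\eta$.

Thus someone who knows the accuracies can answer almost perfectly. Someone who knows only the design, the class balance, and the exact vote distribution errs with probability at least $1/2$ under one of the two values.

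**Theorem 2.** For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for infinitely many $k$, some design on $k$ classes has all of the following properties:

- It has at most $c^{-1}\log k$ detectors and separation at least $c\log k$.
- It is generically identifiable up to label swapping.
- It has a $k^{-c}$-ambiguous pair in which every $\alpha_{iy}\ge1-\varepsilon$.

These designs satisfy the conclusion of the theorem of Yu et al., but they do not contain two disjoint isolating groups. The next designs contain as many as desired. The *sensitivity* and *specificity* of detector $i$ are $P(V_i=\sigma\mid s_i(Y)=\sigma)$ for $\sigma=1$ and $\sigma=-1$.

**Theorem 3.** For every $r\ge3$ and $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for infinitely many $k$, some design on $k$ classes has all of the following properties:

- It has at most $c^{-1}\log k$ detectors and separation at least $c\log k$.
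- It consists of $r$ disjoint isolating groups.
- It has a $k^{-c}$-ambiguous pair in which every $\alpha_{iy}\ge1/2+c$ and every detector has sensitivity and specificity at least $1-\varepsilon$.

Appendix C proves both theorems. We start from a fixed design whose class-conditional distributions satisfy one linear relation. Tensor powers turn this relation into an exponential deficit in dimension. The deficit persists when we restrict the classes to a code of linear distance, and it forces two disjoint sets of classes to have the same vote distribution.

**Finite samples** These theorems also constrain learning at identifiable parameter values. Fix a learner and a number of unlabeled examples. The learner and its sample define the same randomized rule under $\Theta$ and $\Theta'$, so its error is at least $1/2$ under one of them. Error probabilities are continuous in the parameters, and identifiable values are dense. Hence some identifiable value, arbitrarily close to $\Theta$ or $\Theta'$, has Bayes error at most $2k^{-c}$ while the learner's error exceeds $0.49$.

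### 3.4 Upper Bounds

Two attributes *cross* if all four combinations of their values occur. A group is *tree-structured* if no two of its attributes cross, as in a class hierarchy (Ratner et al., 2019). The *nearest class* rule, a baseline of Yu et al., outputs a class whose sign pattern is closest to $V$.

**Proposition 1.**

**(a)** A design containing three disjoint, tree-structured isolating groups is strictly identifiable.

**(b)** Suppose that $t$ attributes together isolate every class and that each has $r$ detectors. Let $\Theta$ be admissible, with equal accuracies for detectors of the same attribute and all accuracies at least $1/2+\gamma$, where $\gamma>0$. If $r\ge3\lceil\log_3(2t)\rceil\lceil\log(1/\gamma)\rceil$, then no other admissible value has the same vote distribution.

**(c)** If the separation is $D$ and all accuracies are at least $1-\varepsilon>1/2$, then nearest class errs with probability at most $k\big(2\sqrt{\varepsilon(1-\varepsilon)}\big)^D$.

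The proofs use standard arguments and are in Appendix D. Part (a) shows that Theorem 1 needs crossing attributes, which are the main feature that PLFs add to hierarchical labelers. In the regime of Theorem 1, part (b) shows that $O((\log\log k)^2)$ groups suffice. By part (c), separation $C\log k$ rules out ambiguous pairs, where $C$ depends only on the minimum accuracy. The separation in Theorems 2 and 3 therefore has the largest possible order.

## 4 CONCLUSION

Generic identifiability for PLFs cannot be upgraded to strict identifiability by assuming better-than-chance labelers and any constant number of isolating groups. High accuracy does not make a constant separation sufficient either. At any fixed accuracy below one, the separation needed to exclude ambiguous pairs for all designs is $\Theta(\log k)$. This is the same order at which the nearest class baseline succeeds with no learning.

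## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*.

Bocci, C. and Chiantini, L. (2013). On the identifiability of binary Segre products. *Journal of Algebraic Geometry*. arXiv:1105.3643.

Borwein, P. and Ingalls, C. (1994). The Prouhet–Tarry–Escott problem revisited. *L'Enseignement Mathématique*.

Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*.

Dietterich, T. G. and Bakiri, G. (1995). Solving multiclass learning problems via error-correcting output codes. *JAIR*.

Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. J. (2024). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*. arXiv:2309.13993.

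Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*.

Kunisky, D. (2021). The discrepancy of unsatisfiable matrices and a lower bound for the Komlós conjecture constant. arXiv:2111.02974.

Mermin, N. D. (1990). Extreme quantum entanglement in a superposition of macroscopically distinct states. *Physical Review Letters*.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal*.

Ratner, A., De Sa, C., Wu, S., Selsam, D., and Ré, C. (2016). Data programming: Creating large training sets, quickly. *NeurIPS*.

Ratner, A., Hancock, B., Dunnmon, J., Sala, F., Pandey, S., and Ré, C. (2019). Training complex models with multi-task weak supervision. *AAAI*.

Tahmasebi, B., Motahari, S. A., and Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.

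Vempaty, A., Varshney, L. R., and Varshney, P. K. (2014). Reliable crowdsourcing for multi-class labeling using coding theory. *IEEE Journal of Selected Topics in Signal Processing*. arXiv:1309.3330.

Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics*. arXiv:1603.04140.

Yu, P., Ding, T., and Bach, S. H. (2022). Learning from multiple noisy partial labelers. *AISTATS*. arXiv:2106.04530.

## A LIMITATIONS

We do not know whether a constant number of isolating groups suffices when every accuracy $\alpha_{iy}$ is at least, say, $0.99$. Theorem 2 has this accuracy but only one group. In Theorems 1 and 3, the minimum accuracy approaches $1/2$ as the number of groups grows.

We also do not determine the exact number of groups that strict identifiability requires. Proposition 1(b) applies only to replicated detectors with a margin above chance.

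Theorems 2 and 3 need very large label sets, and the split into halves is chosen by the construction. They limit general guarantees and do not predict failure on any particular dataset.

## B PROOF OF THEOREM 1

**Background** The tree structure below was suggested by the Haar matrices used for discrepancy lower bounds (Kunisky, 2021). The cancellation was suggested by the classical Euler–Jacobi residue formula. The proof relies on neither.

Fix an integer $r\ge1$. For $0\le h\le r$ we define an index set $B_h$ and, for each $b\in B_h$, a map $\Phi_b:\mathbb R\to\mathbb R^{2^h}$ and a sign $w_b$. The set $B_0$ has one element, with $\Phi(\theta)=\theta$ and $w=1$. Let $B_{h+1}=\{0,1\}\times B_h\times B_h$, and put

$$
\Phi_{(a,b,b')}(\theta)=\big(\Phi_b(\sigma),\ \Phi_{b'}(\sigma+\pi/4)\big),\qquad \sigma=\frac\theta2+\frac{a\pi}2,
$$

$$
w_{(a,b,b')}=(-1)^{a(r-h+1)}\,w_b\,w_{b'}.
$$

Call an angle *regular* if it is not a multiple of $\pi/2$. For regular $\theta$, let $\operatorname{sg}\theta=\operatorname{sign}(\sin2\theta)=\operatorname{sign}(\tan\theta)$. We apply $\operatorname{sg}$ to vectors coordinatewise.

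**Lemma 1.** If $\theta$ is regular, then so is every coordinate of every $\Phi_b(\theta)$. Moreover, $b\mapsto\operatorname{sg}\Phi_b(\theta)$ is a bijection from $B_h$ to $\{s\in\{\pm1\}^{2^h}:\prod_is_i=\operatorname{sg}\theta\}$.

*Proof.* The case $h=0$ is immediate. For the induction step, note that

$$\sin(2\sigma)\,\sin\big(2(\sigma+\pi/4)\big)=\tfrac12\sin4\sigma=\tfrac12\sin2\theta .$$

So $\sigma$ and $\sigma+\pi/4$ are regular, and their values of $\operatorname{sg}$ multiply to $\operatorname{sg}\theta$. Changing $a$ reverses both values. The two choices of $a$ thus give the two pairs of signs with product $\operatorname{sg}\theta$. A target pattern $s$ determines $a$ through the products over its two halves. By induction it then determines $b$ and $b'$ uniquely. ∎

Let $\mathcal T_p$ be the complex span of the functions $\exp(\mathrm ij\theta)$ for $j\in\{-p,-p+2,\dots,p\}$. This space is invariant under translation, and $\mathcal T_p\mathcal T_{p'}\subseteq\mathcal T_{p+p'}$.

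**Lemma 2.** If $f_1,\dots,f_{2^h}\in\mathcal T_r$, then

$$F(\theta)=\sum_{b\in B_h}w_b\prod_{i=1}^{2^h}f_i\big(\Phi_b(\theta)_i\big)$$

belongs to $\mathcal T_{r-h}$.

*Proof.* The case $h=0$ is immediate. To pass from $h$ to $h+1$, put $p=r-h\ge1$. By induction, the two halves of the list of functions give sums $F_1,F_2\in\mathcal T_p$. Write

$$Q(\sigma)=F_1(\sigma)F_2(\sigma+\pi/4)=\sum_{j=-p}^pq_j\exp(2\mathrm ij\sigma).$$

The sum at level $h+1$ is

$$
Q(\theta/2)-(-1)^pQ(\theta/2+\pi/2)=\sum_{j=-p}^pq_j\big(1-(-1)^{p+j}\big)\exp(\mathrm ij\theta).
$$

Only the frequencies $j\not\equiv p\pmod2$ remain, so the sum lies in $\mathcal T_{p-1}$. ∎

**From angles to mean votes** Put $d=2^h$ and $\lambda=\tan(\pi/(8d))$. For regular $\theta$ and $b\in B_h$, define

$$
u_b(\theta)_i=\lambda\tan\Phi_b(\theta)_i,\qquad c_b(\theta)=w_b\prod_{i=1}^d\cos^r\Phi_b(\theta)_i .
$$

By Lemma 1, $c_b(\theta)\ne0$. For $e\in\{0,\dots,r\}^d$, write $u^e=\prod_iu_i^{e_i}$. Lemma 2 with $f_i=\lambda^{e_i}\sin^{e_i}\cos^{r-e_i}$ shows that

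$$
F_e(\theta):=\sum_{b\in B_h}c_b(\theta)\,u_b(\theta)^e\quad\text{agrees at regular }\theta\text{ with an element of }\mathcal T_{r-h}. \tag{1}
$$

If $\theta$ is an odd multiple of $\pi/M$ and $8$ divides $M$, then $\sigma$ and $\sigma+\pi/4$ are odd multiples of $\pi/(2M)$. So if $\theta$ is an odd multiple of $\pi/8$, each coordinate of $\Phi_b(\theta)$ is an odd multiple of $\pi/(8d)$. Its tangent then has absolute value in $[\lambda,1/\lambda]$, which gives

$$\lambda^2\le|u_b(\theta)_i|\le1. \tag{2}$$

*Proof of Theorem 1.* Take $h=\lfloor\log\log k\rfloor$ and $r=h+2$, so that $d\le\log k$. Let $\theta_j=(2j+1)\pi/8$ for $j=0,1,2,3$. The alternating sum over these four angles vanishes on $1$ and on $\exp(\pm2\mathrm i\theta)$, hence on $\mathcal T_2$. By (1),

$$
\sum_{j=0}^3\sum_{b\in B_h}(-1)^jc_b(\theta_j)\,u_b(\theta_j)^e=0\qquad\text{for all }e\in\{0,\dots,r\}^d. \tag{3}
$$

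Pair the term $(0,b)$ with $(1,b)$, and the term $(2,b)$ with $(3,b)$. Every angle in $[\theta_0,\theta_1]$ or $[\theta_2,\theta_3]$ is regular. By Lemma 1 and continuity, the sines and cosines of the coordinates of $\Phi_b$ keep their signs on each of these intervals. The two points of a pair therefore lie in the same orthant, and their coefficients in (3) have opposite signs. The points are distinct, since corresponding angles differ by $\pi/(4d)$.

We have $\operatorname{sg}\theta_0=1$ and $\operatorname{sg}\theta_2=-1$. By Lemma 1, each orthant $s\in\{\pm1\}^d$ thus contains exactly one pair. Moving the negative terms of (3) to the right gives points $u_s^+\ne u_s^-$ in orthant $s$ and weights $c_s^\pm>0$ with

$$
\sum_sc_s^+(u_s^+)^e=\sum_sc_s^-(u_s^-)^e\qquad\text{for all }e\in\{0,\dots,r\}^d. \tag{4}
$$

Let $t=\lceil\log k\rceil$. Choose a $k$-element set $\mathcal Y\subseteq\{\pm1\}^t$ that contains $\{\pm1\}^d\times\{1\}^{t-d}$. No coordinate is constant on $\mathcal Y$, because $k>2^{t-1}$. Give each coordinate $r$ detectors. They form $r$ disjoint isolating groups.

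Define $\Theta^+$ and $\Theta^-$ as follows. Class $(s,1,\dots,1)$ has weight $c_s^\pm$ and, in every group, mean votes $(u_s^\pm,1,\dots,1)$. Every other class has weight 1 and perfect detectors. By (4) with $e=0$, the total weights agree, so both class balances have the same normalizing constant.

The distribution of $V$ is determined by the moments $\mathbb E\prod_{i\in I}V_i$. Each such product uses at most $r$ detectors per attribute, so (4) shows that these moments agree under $\Theta^+$ and $\Theta^-$. The two values are distinct and admissible. By (2), every accuracy is at least

$$\frac{1+\lambda^2}2\ge\frac12+\frac{\pi^2}{128d^2}\ge\frac12+\frac1{13(\log k)^2}.\qquad∎$$

## C PROOFS OF THEOREMS 2 AND 3

**Background** We combine a tensor power with two classical devices. One is the Gilbert–Varshamov volume argument for codes. The other is the pigeonhole method for equal sums of powers (see Borwein and Ingalls, 1994).

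A *seed* is a design of positive separation, with $n_0$ detectors and $q$ classes called *symbols*, together with better-than-chance mean vectors $x_1,\dots,x_q$ such that:

- **(S1)** The distributions $\mu_{x_1},\dots,\mu_{x_q}$ are linearly dependent.
- **(S2)** Their average is not the uniform distribution on $\{\pm1\}^{n_0}$.

For a word $y\in[q]^m$, define its sign pattern $s(y)$ and mean vector $x_y$ by concatenating those of its symbols.

**Lemma 3.** Fix a seed and $\rho\in(0,1)$. There is $\kappa>0$ such that, for all large $m$, some set of words $\mathcal Y\subseteq[q]^m$ gives a design with $mn_0$ detectors and the following properties:

1. $|\mathcal Y|=(1+o(1))(q-\frac12)^m$, and the separation is at least $\kappa m$.
2. Each symbol has frequency $1/q+o(1)$ in each position, uniformly over positions.
3. There is a $2^{-\kappa m}$-ambiguous pair in which each class $y$ has mean vector $x_y$ or $\rho x_y$.

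*Proof.* By (S2), there is a nonempty set $I$ of seed detectors such that $g(a)=\prod_{i\in I}x_{ai}$ has a nonzero average $\bar g$ over the symbols. Put $\tau=(1-\rho)|\bar g|/5$.

*Choosing a code.* Let $H$ be the binary entropy function. Choose $\delta\in(0,1/2)$ with $2^{H(\delta)}q^\delta(q-\frac12)<q$. Draw $N=\lceil(q-\frac12)^m\rceil$ independent uniform words. Call a draw $y$ *bad* if another draw lies within Hamming distance $\delta m$ of it, or if

$$\Big|\frac1m\sum_{j=1}^mg(y_j)-\bar g\Big|>\tau .$$

The first event has probability at most $N2^{H(\delta)m}q^{\delta m}/q^m=o(1)$. The second has probability $o(1)$ by the law of large numbers. By Markov's inequality, with probability $1-o(1)$ only $o(N)$ draws are bad. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every symbol has frequency within $1/m$ of $1/q$ in every position. Fix an outcome with both properties, and let $C$ be the set of draws that are not bad.

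*Finding equal mixtures.* By (S1), the seed distributions span a space of dimension $R\le q-1$. Let $M_{a1},\dots,M_{aR}$ be the coordinates of $\mu_{x_a}$ in a basis of this space. In the tensor power of that basis, $\mu_{x_y}=\bigotimes_j\mu_{x_{y_j}}$ has $R^m$ coordinates. Each is a monomial of degree $m$ in the $qR$ numbers $M_{al}$, and there are at most $L=(m+1)^{qR}$ such monomials.

For $A\subseteq C$, the sum $\sum_{y\in A}\mu_{x_y}$ is determined by how often each monomial occurs in each coordinate. It therefore takes at most $2^W$ values, where

$$W=LR^m\log(N+1)=o(N).$$

Any set of more than $W$ words of $C$ thus has two distinct subsets with equal sums. Removing their intersection makes them disjoint. Comparing total masses shows that they have the same size, so both are nonempty.

Repeatedly extract such pairs from $C$ until at most $W$ words remain. Let $\mathcal Y_+$ and $\mathcal Y_-$ be the unions of the first and second members of the pairs, and let $\mathcal Y=\mathcal Y_+\cup\mathcal Y_-$. Only $o(N)$ draws were discarded, so properties 1 and 2 hold for any $\kappa\le\delta$. In particular, no attribute is constant on $\mathcal Y$. The halves have equal size, and the uniform mixtures of $\mu_{x_y}$ over the two halves are the same distribution $\nu$.

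*Defining the pair.* Flipping each vote independently with probability $(1-\rho)/2$ is a linear operation that sends $\mu_x$ to $\mu_{\rho x}$. Let $\nu_\rho$ be the image of $\nu$. Under $\Theta$, use the means $x_y$ on $\mathcal Y_+$ and $\rho x_y$ on $\mathcal Y_-$. Under $\Theta'$, do the reverse. Give both the uniform class balance.

The vote distributions on the two halves are $(\nu,\nu_\rho)$ under $\Theta$ and $(\nu_\rho,\nu)$ under $\Theta'$. Hence the overall vote distributions agree, and the two error probabilities of any rule sum to 1.

It remains to give a rule with small error. Write $V_{j,i}$ for the vote of seed detector $i$ in position $j$, and let

$$Z=\frac1m\sum_{j=1}^m\prod_{i\in I}V_{j,i}.$$

Given the class $y$, this is an average of independent signs. Its expectation is within $\tau$ of $\bar g$ if the mean vector is $x_y$, and within $\tau$ of $\rho^{|I|}\bar g$ if the mean vector is $\rho x_y$. These two targets are at least $5\tau$ apart. By Hoeffding's inequality, choosing the target nearer to $Z$ errs with probability at most $2\exp(-m\tau^2/2)$. Under either parameter value, the correct target determines the half. Property 3 follows for small enough $\kappa$. ∎

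In Lemma 3, both $\log|\mathcal Y|$ and the number of detectors are $\Theta(m)$. The bounds on size, separation, and error in Theorems 2 and 3 therefore hold for a small enough $c$. It remains to choose the seeds and check the other properties.

*Proof of Theorem 2.* Let $\rho=1-\varepsilon$, and choose $d$ with $d(\pi/4-\arctan\rho)\ge\pi$. The symbols are $s\in\{\pm1\}^d$, with one detector per coordinate.

On the box $\{x:s_jx_j\in[\rho,1]\text{ for all }j\}$, the function $\sum_j\arctan x_j$ ranges over a closed interval of length at least $\pi$. Choose $x_s$ in the box so that this sum is $\pi/2$ modulo $\pi$. Consider $f(v)=\operatorname{Re}\prod_j(1+\mathrm iv_j)$, a polynomial of the kind used by Mermin (1990). By independence,

$$\mathbb E_{\mu_{x_s}}f=\operatorname{Re}\prod_j(1+\mathrm ix_{sj})=0,$$

whereas $f$ has mean 1 under the uniform distribution. The $2^d$ distributions $\mu_{x_s}$ therefore lie in a linear hyperplane of $\mathbb R^{2^d}$ that misses the uniform distribution. This gives (S1) and (S2).

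Apply Lemma 3. Every accuracy in the resulting pair is at least $(1+\rho^2)/2\ge1-\varepsilon$.

Finally, $n=dm$ and $k=(1+o(1))(2^d-\frac12)^m$, so $n>5$ and $k\le2^{n-1}/n$ for large $m$. Under these conditions, a general sum of $k$ rank-one tensors in $(\mathbb C^2)^{\otimes n}$ has a unique decomposition into $k$ such tensors (Bocci and Chiantini, 2013, Theorem 1.1 and Definition 2.1). The exceptional parameters lie in a proper algebraic subset, whose real points have measure zero. So the design is generically identifiable up to label swapping. ∎

*Proof of Theorem 3.* Use the construction of Appendix B with the given $r$ and with $h=r$, so that $d=2^r$. By (1), each $F_e$ is constant, and hence

$$F_e(\pi/8)-F_e(5\pi/8)=0.$$

These two angles have opposite values of $\operatorname{sg}$. By Lemma 1, the identity involves exactly one point $u_s$ in each orthant $s\in\{\pm1\}^d$. It has the form

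$$\sum_sc_su_s^e=0\quad\text{for all }e\in\{0,\dots,r\}^d,\qquad\text{with every }c_s\ne0. \tag{5}$$

Choose $t$ with $2^{-t}\le\varepsilon/2$. The symbols are $\{\pm1\}^{d+t}$, with $r$ detectors per coordinate. Symbol $(s,1,\dots,1)$ has mean votes $(u_s,1,\dots,1)$ in each of the $r$ groups. All detectors are perfect on the other symbols. Equation (5) gives (S1). The product of two votes on the same coordinate has positive mean under every symbol, which gives (S2).

Apply Lemma 3 with $\rho=1-\varepsilon$. Collecting the $l$-th seed group from every position gives an isolating group, for each $l=1,\dots,r$. By (2), every accuracy is at least $(1+\rho\lambda^2)/2$.

Fix a seed detector and a value of its attribute. Among the symbols with that value, the detector is imperfect on a fraction at most $2^{-t}$. By property 2 of Lemma 3, the corresponding fraction of classes is at most $\varepsilon$ for large $m$, in every position. On the remaining classes its mean vote has magnitude at least $\rho$, and on all classes the mean has the correct sign. Its sensitivity and specificity are therefore at least $\big(1+\rho(1-\varepsilon)\big)/2\ge1-\varepsilon$. ∎

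## D PROOF OF PROPOSITION 1

**Background** We use the following case of the theorem of Kruskal (1977). Let $k\ge2$, and let each of the families $(a_y)$, $(b_y)$, $(c_y)$ consist of $k$ linearly independent vectors. Then $\sum_ya_y\otimes b_y\otimes c_y$ has a unique decomposition into $k$ rank-one terms, up to their order.

Suppose the class-conditional distributions are linearly independent on each of three disjoint sets of detectors. Adding all remaining detectors to the third set preserves independence. The vote distribution then determines the terms $\pi_y\mu_{x_y}$, and their sign patterns determine their labels. For (a) and (b), it thus suffices to prove linear independence on three such sets.

*Proof of (a).* We eliminate one class at a time, as in Tahmasebi et al. (2018). We claim that if a tree-structured set $I$ of detectors distinguishes all classes in $S\subseteq\mathcal Y$, then their distributions $\mu_y^I$ on $I$ are linearly independent. We use induction on $|S|$, the case $|S|=1$ being clear.

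Among the nonempty proper subsets of $S$ of the form $\{y\in S:s_i(y)=\sigma\}$ with $i\in I$, take a smallest one, $A$. If $|A|\ge2$, another attribute splits $A$. The two attributes do not cross, so one side of the second misses $S\setminus A$. That side is a smaller subset of the same form, a contradiction. Hence some $i\in I$ separates a single class $z$ from the rest of $S$.

Suppose $\sum_{y\in S}c_y\mu_y^I=0$. Multiply by $v_i-x_{zi}$ and sum over $v_i$ to obtain

$$\sum_{y\in S\setminus\{z\}}c_y(x_{yi}-x_{zi})\,\mu_y^{I\setminus\{i\}}=0.$$

Each difference $x_{yi}-x_{zi}$ is nonzero, because the two means have opposite signs. The set $I\setminus\{i\}$ still distinguishes the classes in $S\setminus\{z\}$. By induction $c_y=0$ for $y\ne z$, and then $c_z=0$. ∎

*Proof of (b).* Put $M=\lceil\log_3(2t)\rceil$ and $J=\lceil\log(1/\gamma)\rceil$. Following the idea of Newman (1964), let

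$$p(u)=\prod_{j=0}^{J-1}(u+2^{-j})^M.$$

For $u\in[2\gamma,1]$, some $j$ in this range has $2^{-j}\le u\le2^{1-j}$. Hence $|p(-u)|\le3^{-M}p(u)\le p(u)/(2t)$.

Index the means by attributes, and define $A_{yz}=\prod_{i=1}^tp\big(s_i(y)x_{zi}\big)$. Then $A_{zz}>0$. Since the sign patterns are distinct,

$$\sum_{y\ne z}|A_{yz}|\le\Big(\big(1+\tfrac1{2t}\big)^t-1\Big)A_{zz}<A_{zz}.$$

So $A$ is invertible.

Consider a set containing $MJ$ detectors of each attribute. The entry $A_{yz}$ is a polynomial in $x_z$ of degree at most $MJ$ in each variable. It is therefore the expectation, under class $z$, of a function of these votes that does not depend on $z$. Invertibility of $A$ implies that the class-conditional distributions on this set are linearly independent. Since $r\ge3MJ$, there are three disjoint such sets. ∎

*Proof of (c).* Let $y$ be the true class, and let $z$ differ from it on $D'\ge D$ detectors. Class $z$ ties or beats $y$ only if at least half of these detectors err. By the Chernoff bound, this has probability at most $\big(2\sqrt{\varepsilon(1-\varepsilon)}\big)^{D'}$. A union bound over $z$ completes the proof. ∎
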